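\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A short proof of the error estimate for the one-term approximation of Poisson problems in long domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Poisson equation with zero Dirichlet data on a cylinder $(-\ell,\ell)\times\omega$, where $\omega$ is bounded and open and the right-hand side is square integrable and independent of the axial variable. Chipot, Hackbusch, Sauter and Veit approximate the solution by an elementary tensor and give an explicit bound for the energy error, which decays exponentially with the distance from the ends. We prove this bound in a few lines. The eigenfunction expansion is retained, but the integral estimates for the individual modes are replaced by one algebraic inequality on a fixed cross section. The resulting cross-sectional estimate has an optimal constant. Integrating it shows that two of the three terms in the original bound can be deleted. The argument also avoids an incorrect step in the original proof.
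\end{abstract}

\section{Introduction}

This paper is concerned with the problem $-\Delta u_\ell=1\otimes f$, with zero boundary values, on the product of a long interval $(-\ell,\ell)$ and a bounded cross section $\omega$. Far from the ends, $u_\ell$ is close to the solution $u_\infty$ of the corresponding problem on $\omega$. Chipot, Hackbusch, Sauter and Veit \cite{CHSV} multiply $u_\infty$ by a hyperbolic cosine profile in order to satisfy the boundary conditions at the ends as well. A construction of this type also underlies Kantorovich's reduction to ordinary differential equations \cite{KK}. The main result proved in \cite{CHSV} is Lemma~2 there, an explicit interior error estimate for this one-term approximation, which we recall in \eqref{old} below. (All numbers refer to the arXiv version. The two statements called theorems in \cite{CHSV} are quoted there from the books \cite{Chipot} and \cite{Hackbusch}. The first is recovered below. The second concerns inverses of matrices and is not treated here.)

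The convergence of $u_\ell$ to $u_\infty$ is well understood, see \cite{CR,CY,Chipot}. It is a form of Saint-Venant's principle, for which energy estimates go back to \cite{Toupin} and are surveyed in \cite{HK}. Estimates on single cross sections are also familiar in that field, see, e.g., \cite{FKP}. For $f=1$, pointwise gradient bounds have recently been obtained by heat kernel methods \cite{vdB}. For the explicit estimate \eqref{old} we know of no earlier argument other than the one in \cite{CHSV}. It expands the error in the eigenfunctions of the cross section, bounds the axial integrals of $\cosh^2$ and $\sinh^2$ for an arbitrary frequency, deduces separate bounds for each mode and for its derivative, and sums these with two different weights.

Our aim is to show that nearly all the work after the expansion can be omitted. We take the expansion, which is classical separation of variables, from \cite{CHSV} and then stay on one cross section. Two observations suffice. First, the exact and the approximate boundary layer have the same sign and the same direction of growth in every mode, so they partly cancel. Second, the squared frequency of the approximate layer is a weighted mean of the eigenvalues, so the axial and the transversal part of the error can be collected in one sum. Each term of this sum is controlled by
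\[
p^2+q^2+(p-q)^2\le 2\max\{p,q\}^2\qquad(p,q\ge0).
\]
No individual mode has to be integrated, and no result of \cite{CHSV} is used.

Section~\ref{S2} fixes the notation and recalls the estimate. Section~\ref{S3} contains the entire proof. Section~\ref{S4} is not needed for the proof. It shows by an example that the cross-sectional constant is optimal, and that two comments which accompany the estimate in \cite{CHSV} have to be corrected.

\section{Setting}\label{S2}

Throughout, $\omega\subset\mathbb R^{d-1}$, $d\ge2$, is non-empty, bounded and open, and $0\ne f\in L^2(\omega)$. For $\ell>0$ put $I_\ell:=(-\ell,\ell)$ and $\Omega_\ell:=I_\ell\times\omega$. Points are written as $(s,x')$, and $\nabla=(\partial_s,\nabla')$. By $(\cdot,\cdot)_{2,D}$ and $\|\cdot\|_{2,D}$ we denote the scalar product and the norm of $L^2(D)$, and $(g\otimes v)(s,x'):=g(s)v(x')$. The functions $u_\ell\in H_0^1(\Omega_\ell)$ and $u_\infty\in H_0^1(\omega)$ are defined by
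\begin{align}
(\nabla u_\ell,\nabla v)_{2,\Omega_\ell}&=(1\otimes f,v)_{2,\Omega_\ell}&&\forall v\in H_0^1(\Omega_\ell),\label{full}\\
(\nabla' u_\infty,\nabla' v)_{2,\omega}&=(f,v)_{2,\omega}&&\forall v\in H_0^1(\omega).\label{reduced}
\end{align}
We set
\[
\lambda_1:=\inf_{0\ne v\in H_0^1(\omega)}\frac{\|\nabla'v\|_{2,\omega}}{\|v\|_{2,\omega}},\qquad
\lambda_\infty:=\frac{\|\nabla'u_\infty\|_{2,\omega}}{\|u_\infty\|_{2,\omega}},\qquad
c_k(s):=\frac{\cosh(ks)}{\cosh(k\ell)}\quad(k>0),
\]
so that $0<\lambda_1\le\lambda_\infty$. The one-term approximation of \cite{CHSV} is
\[
u_\ell^{M_1}:=(1-c_{\lambda_\infty})\otimes u_\infty ,
\]
and the estimate to be proved is that, for $0\le\delta<\ell$,
\begin{equation}\label{old}
\begin{split}
\|\nabla(u_\ell-u_\ell^{M_1})\|_{2,\Omega_{\ell-\delta}}^2
\le{}&4\e^{-2\lambda_1\delta}\|u_\infty\|_{2,\omega}^2\\
&+4\Big(\frac{1}{\lambda_1}\e^{-2\lambda_1\delta}+6(\ell-\delta)\e^{-2\lambda_1\ell}\Big)\|\nabla'u_\infty\|_{2,\omega}^2 .
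\end{split}
\end{equation}

\section{Error Estimates}\label{S3}

We treat $u_\ell^{M_1}$ and $1\otimes u_\infty$ together by writing the error as
\begin{equation}\label{defz}
z:=u_\ell-(1-\gamma)\otimes u_\infty,\qquad\text{where }\gamma=c_{\lambda_\infty}\text{ or }\gamma=0 .
\end{equation}

\subsection{Separation of variables}

Let $(w_i)_{i\ge1}$ be an orthonormal basis of $L^2(\omega)$ consisting of Dirichlet eigenfunctions of $-\Delta'$, with eigenvalues $\lambda_1^2\le\lambda_2^2\le\dots$, $\lambda_i>0$. Put $a_i:=(u_\infty,w_i)_{2,\omega}$. Parseval's identities in $L^2(\omega)$ and $H_0^1(\omega)$ and the definition of $\lambda_\infty$ give
\begin{equation}\label{mean}
\sum_i a_i^2\lambda_\infty^2=\|\nabla'u_\infty\|_{2,\omega}^2=\sum_i a_i^2\lambda_i^2 .
\end{equation}
By \eqref{reduced} we have $(f,w_i)_{2,\omega}=\lambda_i^2a_i$. Testing \eqref{full} with $\theta\otimes w_i$, $\theta\in H_0^1(I_\ell)$, shows that $y(s):=(u_\ell(s,\cdot),w_i)_{2,\omega}$ solves
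\[
-y''+\lambda_i^2y=\lambda_i^2a_i,\qquad y(\pm\ell)=0 .
\]
Hence $y=a_i(1-c_{\lambda_i})$, and the $i$-th coefficient of $z$ is $a_i(\gamma-c_{\lambda_i})$. Since $z$ belongs to $H^1(I_\ell;L^2(\omega))\cap L^2(I_\ell;H_0^1(\omega))$, Parseval's identities yield, for almost every $s\in I_\ell$,
\begin{equation}\label{slice}
\|\nabla z(s,\cdot)\|_{2,\omega}^2=\sum_i a_i^2\Big[\big(\gamma'(s)-c_{\lambda_i}'(s)\big)^2+\lambda_i^2\big(\gamma(s)-c_{\lambda_i}(s)\big)^2\Big].
\end{equation}

\subsection{An estimate on each cross section}

\begin{theorem}\label{main}
Let $\omega$ be bounded and open, $0\ne f\in L^2(\omega)$, $\ell>0$, and let $z$ be as in \eqref{defz}. Then
\begin{align}
\|\nabla z(s,\cdot)\|_{2,\omega}^2&\le 2\,c_{\lambda_1}(s)^2\,\|\nabla'u_\infty\|_{2,\omega}^2&&\text{for almost every }s\in I_\ell,\label{new1}\\
\|\nabla z\|_{2,\Omega_{\ell-\delta}}^2&\le\frac{4}{\lambda_1}\,\e^{-2\lambda_1\delta}\,\|\nabla'u_\infty\|_{2,\omega}^2&&\text{for }0\le\delta<\ell.\label{new2}
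\end{align}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{slice} is even in $s$, so let $0\le s<\ell$ and put $p:=\gamma(s)$, $q_i:=c_{\lambda_i}(s)$. Since $\partial_k\log c_k(s)=s\tanh(ks)-\ell\tanh(k\ell)\le0$, the numbers $p$ and $q_i$ lie in $[0,c_{\lambda_1}(s)]$. Since $c_k'(s)=k\tanh(ks)\,c_k(s)$, we also have $0\le\gamma'(s)\le\lambda_\infty p$ and $0\le c_{\lambda_i}'(s)\le\lambda_iq_i$. The first square in \eqref{slice} is therefore at most $\lambda_\infty^2p^2+\lambda_i^2q_i^2$. As $p$ does not depend on $i$, \eqref{mean} allows us to replace $\lambda_\infty^2$ by $\lambda_i^2$ under the sum. Thus
\[
\|\nabla z(s,\cdot)\|_{2,\omega}^2\le\sum_i a_i^2\lambda_i^2\big[p^2+q_i^2+(p-q_i)^2\big].
\]
The bracket equals $2(p^2-pq_i+q_i^2)\le2\max\{p,q_i\}^2\le2c_{\lambda_1}(s)^2$, and \eqref{new1} follows from \eqref{mean}. Finally, $c_{\lambda_1}(s)^2\le4\e^{-2\lambda_1\ell}\cosh(2\lambda_1s)$, so that
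\[
\int_{I_{\ell-\delta}}c_{\lambda_1}^2\le\frac{4}{\lambda_1}\e^{-2\lambda_1\ell}\sinh\big(2\lambda_1(\ell-\delta)\big)\le\frac{2}{\lambda_1}\e^{-2\lambda_1\delta}.
\]
This gives \eqref{new2}.
\end{proof}

The two choices of $\gamma$ give Lemma~2 and Theorem~1 of \cite{CHSV}, respectively. The latter is \cite[Theorem 6.6]{Chipot}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, estimate \eqref{old} holds for all $0\le\delta<\ell$. Moreover,
\[
\|\nabla(u_\ell-1\otimes u_\infty)\|_{2,\Omega_{\ell/2}}^2\le\frac{4}{\lambda_1^3}\,\e^{-\lambda_1\ell}\,\|f\|_{2,\omega}^2 .
\]
\end{corollary}

\begin{proof}
The right-hand side of \eqref{new2} is one of the three non-negative terms on the right-hand side of \eqref{old}. For the second claim take $\gamma=0$ and $\delta=\ell/2$, and note that \eqref{reduced} with $v=u_\infty$ gives $\|\nabla'u_\infty\|_{2,\omega}\le\|f\|_{2,\omega}/\lambda_1$.
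\end{proof}

In particular, if $\delta=\delta_\ell$ and $\delta_\ell/\ell$ is bounded below by a positive constant, then both sides of \eqref{old} tend to zero exponentially in $\ell$.

\begin{remark}
The proof in \cite{CHSV} relies on formula (13) there, which reads
\[
\int_{I_{\ell-\delta}}(c_{\lambda_\infty}'-c_{\lambda_i}')^2\le4\e^{-2\lambda_1\delta}.
\]
The factors arising from the chain rule are missing, and the inequality is false in general: for $\delta=0$ the integral $\int_{I_\ell}(c_k')^2=k\tanh(k\ell)-k^2\ell/\cosh^2(k\ell)$ is unbounded as $k\to\infty$. By Corollary~\ref{cor}, estimate \eqref{old} is nevertheless true with the stated constants.
\end{remark}

\section{An Example: The Planar Cylinder}\label{S4}

Let $\kappa,\varepsilon>0$ and $\omega=(0,\pi/\kappa)$, so that $\lambda_i=i\kappa$. Choose $f=\kappa^2(w_1+4\varepsilon w_2)$. Then $u_\infty=w_1+\varepsilon w_2$ and
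\[
\|\nabla'u_\infty\|_{2,\omega}^2=\kappa^2(1+4\varepsilon^2),\qquad
\lambda_\infty=\rho\kappa,\qquad\rho:=\Big(\frac{1+4\varepsilon^2}{1+\varepsilon^2}\Big)^{1/2}>1 .
\]
For $z=u_\ell-u_\ell^{M_1}$, the first term of \eqref{slice} gives
\begin{equation}\label{lower}
\|\nabla z(s,\cdot)\|_{2,\omega}^2\ge\big(c_{\rho\kappa}'(s)-c_\kappa'(s)\big)^2+\kappa^2\big(c_{\rho\kappa}(s)-c_\kappa(s)\big)^2 .
\end{equation}

\subsection{Optimality in the interior}

Let $\ell\to\infty$. For fixed $k$, and uniformly for $|s-\ell/2|\le1$, we have $c_k(s)\sim\e^{-k(\ell-s)}$ and $c_k'(s)\sim k\e^{-k(\ell-s)}$. Since $\rho>1$, the right-hand side of \eqref{lower} is asymptotic to
\[
2\kappa^2c_\kappa(s)^2=\frac{2}{1+4\varepsilon^2}\,c_{\lambda_1}(s)^2\,\|\nabla'u_\infty\|_{2,\omega}^2 .
\]
As $\varepsilon$ is arbitrary, the constant $2$ in \eqref{new1} cannot be lowered. Integration over $\ell/2-1<s<\ell/2$ shows that the rate $2\lambda_1$ in \eqref{new2} cannot be raised. We do not claim that the constant $4$ in \eqref{new2} is optimal.

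\subsection{The error near the ends}

Now fix $\delta\ge0$. For fixed $t$ we have $c_k(\ell-t)\to\e^{-kt}$ as $\ell\to\infty$. Hence \eqref{lower} and Fatou's lemma give
\begin{equation}\label{ends}
\liminf_{\ell\to\infty}\|\nabla z\|_{2,\Omega_{\ell-\delta}}^2\ge\kappa\int_{\kappa\delta}^\infty\big(\e^{-t}-\e^{-\rho t}\big)^2\,dt>0 .
\end{equation}
This has two consequences. First, the closing sentence of \cite[Lemma 2]{CHSV} asserts exponential convergence whenever $\delta_\ell$ is bounded from below. By \eqref{ends} this is false for constant $\delta_\ell$. It is true with $\delta_\ell/\ell$ in place of $\delta_\ell$, as noted after Corollary~\ref{cor}.

Second, \cite[Corollary 3]{CHSV} is meant to be the case $\delta=0$ of \eqref{old}, but omits the term $4\lambda_1^{-1}\|\nabla'u_\infty\|_{2,\omega}^2$. This term is needed. In our example the other two terms have the limit $4(1+\varepsilon^2)$ as $\ell\to\infty$, whereas the lower bound \eqref{ends} for $\delta=0$ is proportional to $\kappa$, which can be arbitrarily large. By \eqref{new2}, the omitted term alone is a valid bound on the whole cylinder.

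\section{Conclusion}

For a bounded cross section and a square integrable right-hand side which does not depend on the axial variable, the error of the one-term approximation is bounded on almost every cross section by one explicit function of the axial position. The proof needs only separation of variables and an inequality between two non-negative numbers. A single integration then gives the estimate of Chipot, Hackbusch, Sauter and Veit, with one term in place of three, together with the known exponential convergence of $u_\ell$ to $1\otimes u_\infty$ on $\Omega_{\ell/2}$.

\end{document}
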